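\documentclass{amsart}
\usepackage{amssymb}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\providecommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title[A short proof of convergence of predictives]{A short proof of convergence for predictive distributions driven by sample means and variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let each term of a sequence of random vectors in $\mathbb{R}^p$ be drawn from the member $\alpha_n$ of a location-scale family that has the sample mean and covariance of the preceding $n$ terms. Garelli, Leisen, Pratelli and Rigo showed that $\alpha_n$ converges in total variation a.s. to a member $\alpha$ of the family, and they obtained the Gaussian rate by a separate argument. We derive both results from one relative entropy bound, proved with non-negative martingales and Fatou's lemma. The proof needs only an $x\log x$ moment condition, which is optimal for non-degeneracy of the limit, and it gives $E\norm{\alpha_n-\alpha}^2\le p(p+3)/(4n)$ in the Gaussian case. It also identifies the range of the limit covariance, which corrects the original statement when $p\ge 2$.
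\end{abstract}

\maketitle

\section{Introduction}

\noindent Let $X_1,X_2,\ldots$ be random vectors in $\mathbb{R}^p$ and write $X(n)=(X_1,\ldots,X_n)$. Denote by $\alpha_0$ the law of $X_1$ and by
$$\alpha_n(\cdot)=P\bigl[X_{n+1}\in\cdot\mid X(n)\bigr],\qquad n\ge 1,$$
the subsequent {\em predictive distributions}. In the predictive approach to Bayesian inference, a model is specified by writing down these kernels; see \cite{BDLPR}. A simple choice is to fix a location-scale family $\mathcal{L}$ and to set $\alpha_n=\mathcal{L}(M_n,Q_n)$, where
$$M_n=\frac1n\sum_{i=1}^nX_i\qquad\text{and}\qquad Q_n=\frac1n\sum_{i=1}^n(X_i-M_n)(X_i-M_n)^t.$$

\subsection{Convergence of predictive distributions}

To be used in predictive resampling \cite{FHW}, the $\alpha_n$ must have a limit. For the rule above, this question was studied by Garelli, Leisen, Pratelli and Rigo \cite{GLPR}. Their Theorem 4 asserts that $(M_n,Q_n)$ has an a.s. limit $(M,Q)$, that $Q$ is positive definite, and that $\alpha_n\to\mathcal{L}(M,Q)$ in total variation a.s. Their Theorem 5 gives the rate when $\mathcal{L}$ is Gaussian. (All numbering and comparisons refer to the arXiv version of \cite{GLPR}; of the journal version we have seen only the abstract.)

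\medskip

\noindent Their proof treats $Q_n$ as a quasi-martingale and $M_n$ as an $L^2$-bounded martingale. It then expands $\det Q_n$ as a product, whose convergence rests on a truncation lemma for random series. The rate requires a second argument, with Frobenius norm estimates, a fourth moment recursion, and a bound on the total variation distance between Gaussian laws.

\medskip

\noindent Three later papers are closely related.

\begin{itemize}
\item Yung, Lee and Fong \cite[Proposition 1 and Theorem 1]{YLF} observe, for real data, that the sample moments matched by the predictives are martingales, and deduce that they converge. This does not by itself exclude a degenerate limit.

\item Liu, Yiu and Fong \cite[Theorem 1]{LYF} prove a regression analogue with Gaussian innovations. They use moment martingales too, and obtain a positive limit variance by proving that the log-variance converges.

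\item Battiston and Cappello \cite[Example 1 and Theorem 2]{BC} show that the Gaussian rule generates an almost conditionally identically distributed sequence, which yields weak convergence a.s.
\end{itemize}

\subsection{Our contribution}

We prove both theorems of \cite{GLPR} with one computation. For $m>n$, consider the relative entropy of the Gaussian law with parameters $(M_m,Q_m)$ with respect to the one with parameters $(M_n,Q_n)$. We do so whether or not $\mathcal{L}$ is Gaussian. This entropy is the sum of a quadratic term and a log-determinant. The first has mean zero, by the martingale property, and the mean of the second is bounded through $x/(1+x)\le\log(1+x)\le x$. Fatou's lemma carries the bound to $m=\infty$. Since the bound is finite, $Q$ is non-singular. Since it is of order $1/n$ in the Gaussian case, the rate follows.

\medskip

\noindent Thus no quasi-martingale or random series appears, no moment of $M_n-M$ or $Q_n-Q$ is estimated separately, and the rate takes three lines. The hypotheses are also weaker than in \cite{GLPR}, and the rate is stronger.

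\medskip

\noindent Several ingredients are borrowed. Step 1 of the proof is the argument of \cite{YLF} in $\mathbb{R}^p$. The determinant recursion in Step 2 and the standard approximation in Step 4 are used in \cite{GLPR}. The cancellation in Step 3 is an instance of a known fact: the expected Bregman divergence from the mean equals the gap in Jensen's inequality; see e.g. \cite{BMDG}. What we believe to be new is the entropy bound \eqref{key}, and its use for both non-degeneracy and the rate.

\section{Results}

\noindent The statements are collected here and proved in the Appendix.

\subsection{Preliminaries and notation}

Vectors are columns, $\mathcal{M}$ is the set of symmetric positive definite $p\times p$ matrices, and $\mu(h)=\int h\,d\mu$. The total variation distance is $\norm{\mu-\nu}=\sup_A|\mu(A)-\nu(A)|$, the supremum being over Borel sets.

\medskip

\noindent Fix a random vector $Z$ in $\mathbb{R}^p$ with a Lebesgue density, $E(Z)=0$ and $E(ZZ^t)=I$. For $a\in\mathbb{R}^p$ and $B$ symmetric non-negative definite, let $\mathcal{L}(a,B)$ be the law of $a+B^{1/2}Z$. When $Z$ is Gaussian, this law is denoted by $\mathcal{N}(a,B)$. Put $W=Z^tZ$, so that $E(W)=p$. Our moment condition is
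\begin{equation}\label{xlogx}
E\bigl\{W\log(1+W)\bigr\}<\infty.
\end{equation}
It is weaker than the one in \cite{GLPR}, namely $E(W^{u/2})<\infty$ for some $u>2$.

\subsection{Asymptotics of the predictive distributions}

Suppose that, for some integer $s\ge 1$,
\begin{equation}\label{rule}
\alpha_n=\mathcal{L}(M_n,Q_n)\qquad\text{for all }n\ge s.
\end{equation}
Nothing is assumed about $\alpha_0,\ldots,\alpha_{s-1}$.

\begin{theorem}\label{main}
Under \eqref{xlogx} and \eqref{rule}, the limits $M=\lim_nM_n$ and $Q=\lim_nQ_n$ exist a.s., and
$$\norm{\alpha_n-\alpha}\overset{a.s.}\longrightarrow 0\qquad\text{with }\alpha=\mathcal{L}(M,Q).$$
Moreover, $Q$ has a.s. the same range as $Q_s$. In particular, if $Q_s\in\mathcal{M}$ a.s., then $Q\in\mathcal{M}$ a.s.
\end{theorem}

\begin{theorem}\label{rate}
If \eqref{rule} holds with $\mathcal{L}=\mathcal{N}$, then
$$E\bigl\{\norm{\alpha_n-\alpha}^2\bigr\}\le\frac{p(p+3)}{4n}\qquad\text{for all }n\ge s.$$
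Hence $d_n\norm{\alpha_n-\alpha}\to 0$ in $L^2$, and so in probability, for any constants $d_n$ with $d_n/\sqrt n\to 0$.
\end{theorem}

\noindent The next example explains how these results contain those of \cite{GLPR}, and why the range of $Q_s$ has to be mentioned.

\begin{example}\label{start}
The rule of \cite{GLPR} is \eqref{rule} with $s=2$, $\alpha_0=\mathcal{L}(0,I)$ and $\alpha_1=\mathcal{L}(X_1,I)$. Theorems \ref{main} and \ref{rate} give all the convergence and rate assertions of \cite[Theorems 4 and 5]{GLPR} for this rule, in every dimension. However,
$$Q_2=\tfrac14\,(X_2-X_1)(X_2-X_1)^t$$
has rank one a.s., and therefore so has $Q$. The remaining assertion, $Q\in\mathcal{M}$ a.s., is thus true for $p=1$ and false for $p\ge 2$: all observations stay on the line through $X_1$ and $X_2$.

Only the initialization is at fault. Take $s=p+1$, $\alpha_0=\mathcal{L}(0,I)$ and $\alpha_n=\mathcal{L}(M_n,I)$ for $1\le n\le p$, which is the same rule when $p=1$. Then $X_1,\ldots,X_{p+1}$ have a joint density, so they are affinely independent a.s. Hence $Q_s\in\mathcal{M}$ a.s., and Theorem \ref{main} gives $Q\in\mathcal{M}$ a.s. for every $p$.
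\end{example}

\noindent Finally, the moment condition produced by the proof cannot be relaxed. This complement is not needed for the previous results.

\begin{theorem}\label{sharp}
Suppose \eqref{rule} holds and $Q_s\in\mathcal{M}$ a.s. If \eqref{xlogx} fails, then $Q=\lim_nQ_n$ still exists a.s., but $\det Q=0$ a.s.
\end{theorem}

\section{Discussion}

\noindent In the proof of Theorem \ref{main}, Gaussian laws serve only to compare two pairs of parameters. Their relative entropy suits the problem because it is affine invariant, so that its mean depends only on the law of $W$, and because it blows up when the covariance becomes singular. The resulting threshold \eqref{xlogx} recalls the Kesten--Stigum condition for branching processes \cite{KS}.

\medskip

\noindent In the non-singular case, the definitions of $M_n$ and $Q_n$ enter only through the updating formulas \eqref{mart} and \eqref{update} below. Both remain valid if $Q_n$ is replaced throughout by $Q_n+I/n$. Hence the theorems also cover this regularized rule, with $s=1$, which is another way to remove the degeneracy in Example \ref{start}.

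\bigskip

\begin{center}\textbf{APPENDIX}\end{center}

\medskip

\noindent Besides the a.s. convergence of non-negative martingales and the lemmas of Fatou and Scheff\'e, we use three textbook facts. Let $K(\mu,\nu)=\int\log(d\mu/d\nu)\,d\mu\ge 0$ denote relative entropy. For $a,b\in\mathbb{R}^p$ and $A,B\in\mathcal{M}$,
\begin{gather}
\det(B+aa^t)=(1+a^tB^{-1}a)\det B,\label{detlemma}\\
2K\bigl(\mathcal{N}(a,A),\mathcal{N}(b,B)\bigr)=\operatorname{tr}(B^{-1}A)+(a-b)^tB^{-1}(a-b)-p+\log\frac{\det B}{\det A}.\label{gauss}
\end{gather}
The third, needed only for the rate, is Pinsker's inequality $2\norm{\mu-\nu}^2\le K(\mu,\nu)$; see \cite[Lemma 2.5]{TSY}.

\begin{remark}
Conditioning on $X(s)$ does not change the predictives $\alpha_n$ with $n\ge s$. Each of our conclusions is either an almost sure statement or a bound on an expectation by a constant that does not depend on $X(s)$. We may therefore assume in all the proofs that $X(s)$ is non-random.
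\end{remark}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Suppose first that $Q_s\in\mathcal{M}$. The indices $k,m,n$ are at least $s$.

\medskip

\noindent\textbf{Step 1: $M_n$ and $Q_n$ converge a.s.}

\medskip

\noindent Let $h$ be a polynomial of degree at most 2. Since $\alpha_n$ has the mean and covariance of the empirical measure, $\alpha_n(h)=\frac1n\sum_{i=1}^nh(X_i)$. Thus
\begin{equation}\label{mart}
\alpha_{n+1}(h)=\frac{n\,\alpha_n(h)+h(X_{n+1})}{n+1}.
\end{equation}
If $h\ge 0$, then $E\{h(X_{n+1})\mid X(n)\}=\alpha_n(h)$, so $\alpha_n(h)$ is a non-negative martingale and has a finite limit a.s. Every polynomial of degree at most 2 is a difference of two non-negative ones. Hence the first and second moments of $\alpha_n$ converge, that is, $M_n\to M$ and $Q_n\to Q$ a.s.

\medskip

\noindent\textbf{Step 2: The mean decrease of $\log\det Q_n$ is bounded.}

\medskip

\noindent The usual update of a sample covariance is
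\begin{equation}\label{update}
Q_{k+1}=\frac{k}{k+1}\left\{Q_k+\frac{(X_{k+1}-M_k)(X_{k+1}-M_k)^t}{k+1}\right\}.
\end{equation}
It shows that $Q_k\in\mathcal{M}$ for all $k$. Let $h_k(x)=(x-M_k)^tQ_k^{-1}(x-M_k)$. By \eqref{detlemma},
\begin{equation}\label{det}
\frac{\det Q_{k+1}}{\det Q_k}=\left(\frac{k}{k+1}\right)^p\left(1+\frac{h_k(X_{k+1})}{k+1}\right).
\end{equation}
Given $X(k)$, the variable $h_k(X_{k+1})$ is distributed as $W$. From $E(W)=p$ and $x/(1+x)\le\log(1+x)\le x$, we get
$$E\log\frac{\det Q_k}{\det Q_{k+1}}=p\log\Bigl(1+\frac1k\Bigr)-E\log\Bigl(1+\frac{W}{k+1}\Bigr)\le E\left\{\frac Wk-\frac{W}{k+1+W}\right\}.$$
The last expression is non-negative, and comparison with an integral gives
$$\sum_{k\ge n}\Bigl(\frac1k-\frac1{k+1+W}\Bigr)=\frac1n+\sum_{k>n}\Bigl(\frac1k-\frac1{k+W}\Bigr)\le\frac1n+\log\Bigl(1+\frac Wn\Bigr).$$
Therefore, for all $m>n$,
\begin{equation}\label{eps}
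E\log\frac{\det Q_n}{\det Q_m}\le\epsilon_n:=\frac pn+E\Bigl\{W\log\Bigl(1+\frac Wn\Bigr)\Bigr\},
\end{equation}
and $\epsilon_n<\infty$ by \eqref{xlogx}.

\medskip

\noindent\textbf{Step 3: The entropy bound.}

\medskip

\noindent Fix $n$. Since $\alpha_m(h_n)=\operatorname{tr}(Q_n^{-1}Q_m)+h_n(M_m)$, formula \eqref{gauss} reads
$$0\le D_m:=2K\bigl(\mathcal{N}(M_m,Q_m),\mathcal{N}(M_n,Q_n)\bigr)=\alpha_m(h_n)-p+\log\frac{\det Q_n}{\det Q_m}.$$
The polynomial $h_n$ is non-negative and determined by $X(n)$. So, as in Step 1, $(\alpha_m(h_n):m\ge n)$ is a martingale, and it starts at $\alpha_n(h_n)=p$. By \eqref{eps}, $E(D_m)\le\epsilon_n$ for all $m>n$, and Fatou's lemma yields $E(\liminf_mD_m)\le\epsilon_n$. On the event $\{\det Q=0\}$ we have $D_m\to\infty$, so this event is null. Hence $Q\in\mathcal{M}$ a.s. and, by continuity of \eqref{gauss} in $(a,A)$,
\begin{equation}\label{key}
2\,E\Bigl\{K\bigl(\mathcal{N}(M,Q),\mathcal{N}(M_n,Q_n)\bigr)\Bigr\}\le\epsilon_n.
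\end{equation}

\medskip

\noindent\textbf{Step 4: $\norm{\alpha_n-\alpha}\to 0$ a.s.}

\medskip

\noindent It is enough to check that $(a,B)\mapsto\mathcal{L}(a,B)$ is continuous in total variation on $\mathbb{R}^p\times\mathcal{M}$. If $Z$ has density $\phi$, then $\mathcal{L}(a,B)$ has density $(\det B)^{-1/2}\phi\bigl(B^{-1/2}(x-a)\bigr)$. For continuous $\phi$, Scheff\'e's lemma gives the claim. In general, approximate $\phi$ in $L^1$ by continuous densities $f$. Replacing $\phi$ by $f$ moves each $\mathcal{L}(a,B)$ by $\frac12\int|\phi-f|$, so the map is a uniform limit of continuous maps. This proves the theorem when $Q_s\in\mathcal{M}$.

\medskip

\noindent\textbf{The singular case.}

\medskip

\noindent This is a change of coordinates. Let $H$ be the range of $Q_s$, that is, the span of $X_1-M_s,\ldots,X_s-M_s$. If $X_1,\ldots,X_n$ lie in $M_s+H$, then $\alpha_n$ is concentrated on $M_s+H$. By induction, the whole sequence lies there a.s. If $H=\{0\}$, the sequence is constant and there is nothing to prove.

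Otherwise, let $r=\dim H$ and let the columns of the $p\times r$ matrix $U$ be an orthonormal basis of $H$. The vector $U^tZ$ has mean zero, identity covariance, a density on $\mathbb{R}^r$, and squared length at most $W$. Call $\mathcal{L}'$ the family it generates. Since $(UBU^t)^{1/2}=UB^{1/2}U^t$, the injective map $y\mapsto M_s+Uy$ sends $\mathcal{L}'(a,B)$ to $\mathcal{L}(M_s+Ua,\,UBU^t)$.

Write $X_i=M_s+UX_i'$, so that $M_n=M_s+UM_n'$ and $Q_n=UQ_n'U^t$. Then $(X_i')$ satisfies \eqref{rule} in $\mathbb{R}^r$ with the family $\mathcal{L}'$, and $Q_s'$ is positive definite. Steps 1--4 apply to $(X_i')$. As the map preserves total variation distance, the convergence statements follow, and $Q=UQ'U^t$ has range $H$ a.s.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{rate}}]
Here $E(W^2)=p(p+2)$. If $Q_s\in\mathcal{M}$, Pinsker's inequality and \eqref{key} give
$$4\,E\bigl\{\norm{\alpha_n-\alpha}^2\bigr\}\le\epsilon_n\le\frac{p+E(W^2)}{n}=\frac{p(p+3)}{n}.$$
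If $Q_s$ has rank $r<p$, the change of coordinates above gives the same bound with $r$ in place of $p$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{sharp}}]
Neither Step 1 nor \eqref{det} uses \eqref{xlogx}. Following Kakutani's treatment of infinite products \cite{KAK}, we take square roots. Let
$$b_k=\frac{E\bigl\{W\,1_{\{W\ge 8k\}}\bigr\}}{4k},\qquad\text{so that}\qquad\sum_{k\ge1}b_k=\frac14\,E\Bigl\{W\sum_{1\le k\le W/8}\frac1k\Bigr\}=\infty.$$
Since $\sqrt{1+x}\le 1+\frac x2-\frac x4\,1_{\{x\ge 8\}}$ for $x\ge 0$, formula \eqref{det} implies, for $k>s$,
$$E\left\{\sqrt{\frac{\det Q_k}{\det Q_{k-1}}}\ \Big|\ X(k-1)\right\}\le\Bigl(1-\frac1k\Bigr)^{p/2}\Bigl(1+\frac p{2k}-b_k\Bigr)\le e^{-b_k}.$$
Thus $E\sqrt{\det Q_n}\to 0$, and $\det Q=0$ a.s. by Fatou's lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BMDG} Banerjee A., Merugu S., Dhillon I.S., Ghosh J. (2005) Clustering with Bregman divergences, {\em J. Mach. Learn. Res.}, 6, 1705--1749.

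\bibitem{BC} Battiston M., Cappello L. (2026) Limit theorems for almost conditionally identically distributed random variables, arXiv:2611.28967.

\bibitem{BDLPR} Berti P., Dreassi E., Leisen F., Pratelli L., Rigo P. (2025) A probabilistic view on predictive constructions for Bayesian learning, {\em Statist. Sci.}, 40, 25--39.

\bibitem{FHW} Fong E., Holmes C., Walker S.G. (2023) Martingale posterior distributions, {\em J. R. Stat. Soc. Ser. B}, 85, 1357--1391.

\bibitem{GLPR} Garelli S., Leisen F., Pratelli L., Rigo P. (2024) Asymptotics of predictive distributions driven by sample means and variances, arXiv:2403.16828. Journal version: {\em J. Appl. Probab.} (2026), doi:10.1017/jpr.2026.10119.

\bibitem{KAK} Kakutani S. (1948) On equivalence of infinite product measures, {\em Ann. of Math.}, 49, 214--224.

\bibitem{KS} Kesten H., Stigum B.P. (1966) A limit theorem for multidimensional Galton--Watson processes, {\em Ann. Math. Statist.}, 37, 1211--1223.

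\bibitem{LYF} Liu P., Yiu A., Fong E. (2026) Recursive moment updates for scalable Bayesian nonparametric regression, arXiv:2610.33388.

\bibitem{TSY} Tsybakov A.B. (2009) {\em Introduction to Nonparametric Estimation}, Springer, New York.

\bibitem{YLF} Yung Y.Y., Lee S.M.S., Fong E. (2025) Moment martingale posteriors for semiparametric predictive Bayes, arXiv:2507.18148.

\end{thebibliography}

\end{document}
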